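# Averaging projections in $BV(\mathbb{R}^d)$ under a uniform perimeter condition: a short proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of Wojtaszczyk's theorem on averaging projections in the space of functions of bounded variation. Write $f_K=\frac1{|K|}\int_K f$ for the mean of $f$ over $K$. For a sequence $(K_j)$ of disjoint open subsets of $\mathbb{R}^d$ of finite positive measure, put

$$
Pf(x)=\begin{cases} f_{K_j} & \text{if } x\in K_j,\\ f(x) & \text{if } x\notin\bigcup_j K_j.\end{cases} \tag{1}
$$

The main result of [11], Theorem 7 there, states that $P$ is bounded in $BV(\mathbb{R}^d)$ if the $K_j$ are bounded Lipschitz domains with the following uniform property: an open subset of $K_j$ of finite perimeter and of measure at most $\frac12|K_j|$ has perimeter at most $C$ times its perimeter inside $K_j$.

The motivation comes from nonlinear approximation. Cohen, DeVore, Petrushev and Xu [5] studied Haar thresholding in $BV(\mathbb{R}^2)$. In [11] the theorem is applied to dyadic rings in order to carry their results to higher dimensions, and more general wavelets were treated later in [2]. For related bounds on projections onto finite element spaces see [4].

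The proof in [11] uses a discretized co-area formula, the isoperimetric inequality, a reverse isoperimetric inequality obtained by slicing, a case analysis of boundary traces, and an induction over the sets $K_j$. We need none of these. Our argument has two steps.

1. For a set $G$ of measure at most $\frac12|K|$ we write $|G|\mathbf 1_K$ as the integral of the indicators of the sets $K\cap(G+y)$, and apply the hypothesis to each of them. This shows that the ratio of perimeter to volume for $K$ is at most $C$ times the same ratio for $G$ (Lemma 2).
2. We cut $f$ into level sets on both sides of a median and apply the co-area formula (Proposition 3).

The outcome is Theorem 2. Under the same perimeter condition it gives the explicit bound $|Pf|_{BV}\le(1+C+C^2)|f|_{BV}$, in which the dimension enters only through $C$. The sets need only be open, with finite positive measure and finite perimeter.

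The second step is a standard technique for trace inequalities; see Maz'ya [8, Chapter 9] and Figalli, Maggi and Pratelli [7, Lemma 3.1]. The perimeter condition is in fact essentially a lower bound for the trace constant of [7], which is studied further in [10]. Closest to our local estimate is the work of Cianchi, Ferone, Nitsch and Trombetti [3, Theorems 2.1 and 2.3]. They identify the best trace constants for $f$ minus its mean and for $f$ minus its median with two different isoperimetric constants. Our hypothesis controls the constant for the median, while $P$ involves the mean. The difficulty is to pass uniformly from one to the other, and the first step does this.

Averaging over translates is also an old device, familiar from integral geometry [9] and from the isoperimetric inequality of Coulhon and Saloff-Coste [6]. What we contribute is its use in Lemma 2, which we have not seen elsewhere.

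## 2 Basic facts about $BV$ functions

Functions are real valued, and $|A|$ is the Lebesgue measure of $A$. For $u\in L_1^{\rm loc}(\mathbb{R}^d)$ and an open set $U$ let

$$
V(u,U)=\sup\Big\{\int u\,\operatorname{div}g\,dx\ :\ g\in C_0^1(U,\mathbb{R}^d),\ |g|\le1\Big\},\qquad |u|_{BV}=V(u,\mathbb{R}^d).
$$

The space $BV(\mathbb{R}^d)$ consists of those $u\in L_1(\mathbb{R}^d)$ for which $|u|_{BV}<\infty$. For a measurable set $E$ we write $\operatorname{Per}(E,U)=V(\mathbf 1_E,U)$ and $\operatorname{Per}(E)=|\mathbf 1_E|_{BV}$. Note that $V(u,U)$ depends only on the restriction of $u$ to $U$.

We take three results from the textbooks. First, if $|u|_{BV}<\infty$, then $U\mapsto V(u,U)$ is the restriction to open sets of a finite Borel measure $|\operatorname{grad}u|$ [1, Proposition 3.6]. Second, the intersection of two sets of finite perimeter has finite perimeter [1, Proposition 3.38]. The third is the co-area formula [1, Theorem 3.40].

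**Theorem 1.** *If $f\in BV(\mathbb{R}^d)$ and $U$ is open, then*

$$
V(f,U)=\int_{-\infty}^{\infty}\operatorname{Per}(\{f>t\},U)\,dt .
$$

In particular $\{f>t\}$ has finite perimeter for almost every $t$. Complementary sets have equal perimeters, and $|\{f=t\}|=0$ for all but countably many $t$. Hence

$$
\operatorname{Per}(\{f<t\},U)=\operatorname{Per}(\{f>t\},U)\quad\text{for almost every } t. \tag{2}
$$

The following standard properties come straight from the definition.

**Lemma 1.**

1. *If $u_n\to u$ in $L_1$, then $|u|_{BV}\le\liminf_n|u_n|_{BV}$.*
2. *Let $(s,x)\mapsto u_s(x)$ be integrable on $\mathbb{R}^k\times\mathbb{R}^d$ and let $u=\int u_s\,ds$. If $h$ is measurable and $|u_s|_{BV}\le h(s)$ for almost every $s$, then $|u|_{BV}\le\int h(s)\,ds$.*
3. *Every $f\in BV(\mathbb{R}^d)$ is the limit in $L_1$ of continuous functions $f_n$ with $|f_n|_{BV}\le|f|_{BV}$.*

*Proof.* Let $g$ be a field as in the definition of $V$. In the first case $\int u\operatorname{div}g=\lim_n\int u_n\operatorname{div}g\le\liminf_n|u_n|_{BV}$. In the second, $\int u\operatorname{div}g=\iint u_s\operatorname{div}g\,dx\,ds\le\int h$ by Fubini's theorem. Taking the supremum over $g$ gives parts 1 and 2. For part 3, apply part 2 to $f_n=\int\eta_n(s)f(\cdot-s)\,ds$, where the $\eta_n\ge0$ are standard mollifiers. $\square$

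## 3 The geometric condition

We consider the following property of a set $K\subset\mathbb{R}^d$.

> $K$ is open, $0<|K|<\infty$, $\operatorname{Per}(K)<\infty$, and every open set $G\subset K$ of finite perimeter with $|G|\le\frac12|K|$ satisfies
> $$\operatorname{Per}(G)\le C\operatorname{Per}(G,K). \tag{3}$$

When this holds we say that *$K$ satisfies (3) with constant $C$*.

**Remark.** Condition (18) of [11] requires $K$ to be a bounded connected open set with Lipschitz boundary, and requires $\mathcal H_{d-1}(\partial^*G)\le C\,\mathcal H_{d-1}(\partial^*G\cap K)$ for the same sets $G$. Here $\partial^*$ is the reduced boundary and $\mathcal H_{d-1}$ is Hausdorff measure. Bounded Lipschitz domains have finite perimeter, and $\mathcal H_{d-1}(\partial^*G\cap U)=\operatorname{Per}(G,U)$ for open $U$ by De Giorgi's theorem [1, Proposition 3.62 and Theorem 3.59]. So every set allowed in [11] satisfies (3) with the same constant. These two facts serve only to match the hypotheses.

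**Lemma 2.** *Let $K$ satisfy (3) with constant $C$, and let $G\subset\mathbb{R}^d$ be an open set of finite perimeter with $|G|\le\frac12|K|$. Then*

$$
\frac{|G|}{|K|}\operatorname{Per}(K)\le C\operatorname{Per}(G). \tag{4}
$$

*Proof.* Let $\mu=|\operatorname{grad}\mathbf 1_G|$, a measure of total mass $\operatorname{Per}(G)$. For each $y\in\mathbb{R}^d$ the set $K\cap(G+y)$ is an open subset of $K$ of finite perimeter and of measure at most $\frac12|K|$. Inside $K$ it coincides with $G+y$, so (3) gives

$$
\operatorname{Per}\big(K\cap(G+y)\big)\le C\operatorname{Per}(G+y,K)=C\mu(K-y).
$$

On the other hand, for every $x$,

$$
\int_{\mathbb{R}^d}\mathbf 1_{K\cap(G+y)}(x)\,dy=\mathbf 1_K(x)\int_{\mathbb{R}^d}\mathbf 1_G(x-y)\,dy=|G|\,\mathbf 1_K(x).
$$

By part 2 of Lemma 1 and Fubini's theorem,

$$
|G|\operatorname{Per}(K)\le C\int\mu(K-y)\,dy=C\iint\mathbf 1_K(z+y)\,dy\,d\mu(z)=C\,|K|\operatorname{Per}(G).\qquad\square
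$$

## 4 Projections

**Theorem 2.** *Let $(K_j)$ be a finite or infinite sequence of disjoint subsets of $\mathbb{R}^d$, all satisfying (3) with the same constant $C$. Then the operator $P$ given by (1) is a bounded projection in $BV(\mathbb{R}^d)$. More precisely, for $f\in BV(\mathbb{R}^d)$ we have $\|Pf\|_1\le\|f\|_1$ and*

$$
|f-Pf|_{BV}\le C(C+1)\,|f|_{BV}, \tag{5}
$$

*so that $|Pf|_{BV}\le(1+C+C^2)|f|_{BV}$.*

We first treat a single set. Put $R_Kf=(f-f_K)\mathbf 1_K$.

**Proposition 3.** *If $K$ satisfies (3) with constant $C$ and $f\in BV(\mathbb{R}^d)$ is continuous, then*

$$
|R_Kf|_{BV}\le C(C+1)\,V(f,K).
$$

*Proof.* Let $G\subset K$ be an open set of finite perimeter with $|G|\le\frac12|K|$. Then $R_K\mathbf 1_G=\mathbf 1_G-\frac{|G|}{|K|}\mathbf 1_K$, so the triangle inequality, (4) and (3) give

$$
|R_K\mathbf 1_G|_{BV}\le(1+C)\operatorname{Per}(G)\le C(C+1)\operatorname{Per}(G,K). \tag{6}
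$$

Now let $m=\inf\{t:|K\cap\{f>t\}|\le\frac12|K|\}$, a median of $f$ on $K$, and define

$$
G_t=\begin{cases}K\cap\{f>t\}&\text{if } t>m,\\ K\cap\{f<t\}&\text{if } t<m.\end{cases}
$$

These sets are open because $f$ is continuous, and $|G_t|\le\frac12|K|$ by the choice of $m$. By Theorem 1 and (2), for almost every $t$ the set $G_t$ is an intersection of two sets of finite perimeter. Thus (6) applies to $G_t$ for almost every $t$.

We have

$$
(f-m)\mathbf 1_K=\int_{-\infty}^\infty\operatorname{sgn}(t-m)\,\mathbf 1_{G_t}\,dt,\qquad \int_{-\infty}^\infty|G_t|\,dt=\int_K|f-m|<\infty .
$$

Subtracting from both sides of the first identity their means over $K$, multiplied by $\mathbf 1_K$, we get

$$
R_Kf=\int_{-\infty}^\infty\operatorname{sgn}(t-m)\,R_K\mathbf 1_{G_t}\,dt .
$$

Since $\|R_K\mathbf 1_{G_t}\|_1\le2|G_t|$, part 2 of Lemma 1 applies. Together with (6), (2) and Theorem 1 it yields

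$$
|R_Kf|_{BV}\le C(C+1)\int_{-\infty}^\infty\operatorname{Per}(\{f>t\},K)\,dt=C(C+1)\,V(f,K).\qquad\square
$$

*Proof of Theorem 2.* Since the $K_j$ are disjoint, $P$ is a linear projection in $L_1$ with $\|Pf\|_1\le\|f\|_1$, and $f-Pf=\sum_jR_{K_j}f$ with convergence in $L_1$. If $f\in BV(\mathbb{R}^d)$ is continuous, then part 1 of Lemma 1, Proposition 3 and disjointness give

$$
|f-Pf|_{BV}\le\sum_j|R_{K_j}f|_{BV}\le C(C+1)\sum_j|\operatorname{grad}f|(K_j)\le C(C+1)|f|_{BV}.
$$

For general $f$ take the functions $f_n$ from part 3 of Lemma 1. Then $f_n-Pf_n\to f-Pf$ in $L_1$, and (5) follows from part 1 of that lemma. $\square$

**Remarks.**

1. The reverse isoperimetric inequality of [11, Theorem 4] is a special case of Lemma 2. If $K$ satisfies (3), taking for $G$ an open cube of volume $\frac12|K|$ gives $\operatorname{Per}(K)\le2^{1+1/d}\,d\,C\,|K|^{(d-1)/d}$.
2. Theorem 2 can replace Theorem 7 of [11] in the applications to Haar thresholding given there. Those applications also use the fact that dyadic rings satisfy (3) uniformly [11, Proposition 11], together with Jackson and Bernstein inequalities. We neither use nor reprove these further results.
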